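\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem,hyperref}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{propo}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\hard}{\mathsf{Hard}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{How Many Training Tasks Does Test-Time Scaling Need?\\
A Tight Worst-Case Bound for Linear Self-Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Long chains of thought (CoTs) help only after training on suitable data, and diversity of the training tasks is often named as a requirement. We determine how much diversity is needed in the model of Javanmard, Mirzasoleiman and Mirrokni (2025). There, one linear self-attention layer is trained on in-context weight prediction in dimension $d$ and is iterated at test time. A task is a feature covariance of unit trace, and each training prompt comes from one task of a pool. We work in the limit of many training prompts and long test prompts. Suppose that every task has hardness at most $H$, that the target covariance has norm at most $\kappa/d$, and that some mixture of the pool halves the error at each CoT step. We prove that the number of tasks that must be kept for the CoT to converge is, in the worst case,
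\[
\Theta\big(\min\{d^2,\ (dH)^{2/3},\ H\sqrt{\kappa}\}\big).
\]
This holds for large $d$ and $2\le\kappa\le d$, when $H$ and the training context length exceed a large constant times $d$. The lower bound is an explicit pool in which every mixture of at most a sixth of the tasks, however weighted, has an error that grows exponentially with the CoT length. Thus $O(d)$ tasks always preserve the coverage of all feature directions, but order $d^{4/3}$ can be needed even when all tasks are within a constant factor of the minimum hardness. For well-conditioned targets, the worst-case number has the order of the hardness itself, up to $d^2$.
\end{abstract}

\section{Introduction}
A language model can often improve its answer by reasoning for longer at test time \citep{snell}. This ability can be obtained from surprisingly little data: \citet{s1} reduce a large pool of problems to a thousand, chosen for quality, difficulty and diversity. It is natural to ask how far such a reduction can go.

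\citet{jmm} give a model in which the question is precise. A linear self-attention (LSA) layer is trained to estimate the weight vector of a regression prompt in one step, and it is applied repeatedly at test time. A task is a feature covariance $\Lambda$, its eigenvectors play the role of skills, and its hardness is $\tr(\Lambda)/\lambda_{\min}(\Lambda)$. They show that a longer chain of thought (CoT) can compensate for shorter training prompts, and that the error can grow with the CoT length when skills of the target are underrepresented in training. They call the latter \emph{overthinking}, and they recommend training on diverse, relevant and hard tasks. Diversity there means that the training tasks cover the directions of the target. This leaves three questions:
\begin{itemize}
\item[$(i)$] If a pool contains a mixture for which the CoT converges, how many of its tasks must be kept?
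\item[$(ii)$] Is it enough to preserve the coverage of every direction?
\item[$(iii)$] How does the required diversity depend on hardness?
\end{itemize}
We answer them in the worst case over pools. Throughout, tasks have unit trace, each training prompt is drawn from one task, and the number of training prompts and the length of the test prompt tend to infinity. Let $H$ bound the hardness of the tasks and let $\kappa/d$ bound the norm of the target covariance. Put
\begin{equation}\label{eq:Psi}
\Psi:=\min\{d^2,\ (dH)^{2/3},\ H\sqrt\kappa\}.
\end{equation}

The {\bf main results} are as follows.
\begin{itemize}[leftmargin=*]
\item[$(a)$] {\bf A lower bound (Theorem~\ref{thm:lower}).} Let $d$ be large and $2\le\kappa\le d$, and let $H$ and the training context length be at least a large constant times $d$. We construct a pool of $\Omega(\Psi)$ tasks and a target with the following property. One mixture halves the error at every CoT step, but every mixture of at most a sixth of the pool has squared error at least $9^k$ after $k$ steps. When $\Psi/d$ is large, the failing mixtures include some that cover every direction almost exactly as the good one does (Corollary~\ref{cor:coverage}). So test-time compute, which can replace context length, cannot replace diversity.
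\item[$(b)$] {\bf A matching upper bound (Theorem~\ref{thm:upper}).} Whenever some mixture halves the error at every step, a mixture of $O(\Psi)$ tasks converges exponentially fast. No logarithmic factor separates the two bounds.
\item[$(c)$] {\bf The source of the difficulty (Section~\ref{sec:linear}).} If the tasks commute, or if the trained model is replaced by the surrogate that \citet{jmm} use for task selection, then $O(d)$ tasks suffice at any hardness. The larger requirement arises because non-commuting tasks produce a non-symmetric preconditioner.
\end{itemize}
All proofs are in Appendix~\ref{app}.

\section{Related Work}
The weight prediction model of CoT is due to \citet{huang} and builds on the analysis of trained LSA layers by \citet{zhang}. \citet{jmm} extend it to general covariances and to mixtures of tasks, and \citet{jmm26} study post-training in it. A separate literature measures task diversity by the number of regression \emph{vectors} seen in training, with a fixed feature distribution \citep{raventos,wu,lu}, or by the subspaces that contain those vectors \citep{kwon}. The closest work in that line is \citet{takanami}. For isotropic features, they derive a threshold on the number of random training prompts, proportional to $d$, below which the CoT overthinks. In our setting the prompts are unlimited, we count feature \emph{covariances}, and the lower bound holds against the best selection and weighting. We know of no earlier lower bound on this quantity.

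Our upper bound uses spectral sparsification. A sum of positive semidefinite $d\times d$ matrices can be approximated by $O(d)$ reweighted terms \citep{bss,chs}, and \citet{bdm} derive coresets for least squares from this. \citet{cnw} replace the dimension by the stable rank. Discrepancy methods give another proof \citep{rr}, and linear constraints can be preserved exactly \citep{jrt,lwz,friedland}. We need the stable rank and the exact constraints together. Lemma~\ref{lem:sparse} obtains both by running the argument of \citet{lwz}, which follows \citet{pv}, with the weighted barrier of \citet{cnw}. We claim no new technique in that lemma. \citet{inp} study sparse approximation of averages of non-symmetric matrices. These works approximate a sum in norm. Our problem is to preserve the stability of a ratio of two sums, and a sparse mixture is not required to approximate the original one in any sense.

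\section{Test-Time CoT after Multi-Task Training}
We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\rho(\cdot)$ for the spectral radius.

\subsection{Training and inference}\label{sec:model}
A \emph{task} is a positive definite matrix $\Lambda\in\R^{d\times d}$ with $\tr\Lambda=1$, the normalization of \citet[Section 4.1]{jmm}. Its hardness is $\hard(\Lambda)=1/\lambda_{\min}(\Lambda)\ge d$. A \emph{pool} is a finite list of tasks $\Lambda_1,\dots,\Lambda_T$. A \emph{mixture} is a probability vector $\pi$ on the pool, and it \emph{uses} the tasks with $\pi_\ell>0$.

To form a training prompt, draw $\ell\sim\pi$, then $w\sim\mathsf N(0,I_d)$ and independent $x_1,\dots,x_n\sim\mathsf N(0,\Lambda_\ell)$, with labels $\langle w,x_i\rangle$. Let $\hat\Lambda=\frac1n\sum_i x_ix_i^\top$. We use the parameterization of \citet[Theorem 3.1 and Proposition 3.2]{jmm}, in which a single $d\times d$ block of the value matrix is trained. Writing $P$ for that block, up to sign and scale, the LSA layer maps a current estimate $\hat w$ to
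\[
\hat w-P\hat\Lambda(\hat w-w).
\]
Training starts from $\hat w=0$ and uses no CoT, so the population loss is
\[
\tfrac12\E\|I-P\hat\Lambda\|_F^2=\tfrac d2-\tr(PA_\pi)+\tfrac12\tr(PB_\pi P^\top).
\]
Here, by Isserlis' formula and with $b:=1+1/n$,
\begin{equation}\label{eq:AB}
A_\pi:=\E\hat\Lambda=\sum_\ell\pi_\ell\Lambda_\ell,\qquad
B_\pi:=\E\hat\Lambda^2=\sum_\ell\pi_\ell B_\ell,\qquad B_\ell:=b\Lambda_\ell^2+\tfrac1n\Lambda_\ell .
\end{equation}
The loss is a strictly convex quadratic. Gradient descent with a small step converges to its minimizer
\begin{equation}\label{eq:P}
P_\pi=A_\pi B_\pi^{-1}.
\end{equation}

\begin{remark}\label{rem:sampling}
Drawing one task per prompt is the sampling described in \citet[Section 4]{jmm}. The formula displayed in their Theorem 4.1 is derived by redrawing the task for each \emph{example}, and it differs from \eqref{eq:P} for general mixtures. Our main theorems concern \eqref{eq:P}. Section~\ref{sec:redraw} treats the other formula.
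\end{remark}

At test time the prompt has $m$ examples from a \emph{target} task $\Sigma$, with empirical covariance $\hat\Sigma$. Starting from zero, $k$ CoT steps give an estimate $w_k$ with $w-w_k=(I-P_\pi\hat\Sigma)^kw$. As in the selection objective of \citet{jmm}, we replace $\hat\Sigma$ by its limit $\Sigma$. The mean squared error is then
\begin{equation}\label{eq:err}
\err_k(\pi)=\|R_\pi^k\|_F^2\ \ge\ \rho(R_\pi)^{2k},\qquad R_\pi:=I-P_\pi\Sigma .
\end{equation}
It tends to zero exactly when $\rho(R_\pi)<1$.

\subsection{When linearly many tasks suffice}\label{sec:linear}
Standard tools give the following baseline.

\begin{propo}\label{pro:base}
Let $\pi^0$ be a mixture of any pool.
\begin{itemize}
\item[$(a)$] Some mixture $\pi$ of at most $d^2+1$ tasks has $P_\pi=P_{\pi^0}$. If the tasks commute, $d+1$ tasks suffice.
\item[$(b)$] For every $\eps\in(0,1)$, some mixture $\pi$ of $O(d/\eps^2)$ tasks satisfies
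\begin{equation}\label{eq:cover}
(1-\eps)A_{\pi^0}\preceq A_\pi\preceq(1+\eps)A_{\pi^0},\qquad
(1-\eps)B_{\pi^0}\preceq B_\pi\preceq(1+\eps)B_{\pi^0}.
\end{equation}
\end{itemize}
\end{propo}

Condition \eqref{eq:cover} says that $\pi$ covers each direction as well as $\pi^0$ does. To select tasks, \citet{jmm} approximate the trained preconditioner by $A_\pi^{-1}$. Under \eqref{eq:cover}, every eigenvalue of $A_\pi^{-1}\Sigma$ changes by a factor $1+O(\eps)$. For that surrogate, therefore, $O(d)$ tasks turn a rate of $1/2$ into a rate of at worst $3/4$. The matrix \eqref{eq:P}, however, is not symmetric in general, and we show next that it behaves very differently.

\section{The Number of Tasks Needed for Test-Time Scaling}
Fix $d$ and $n$. We call a pool and a target $\Sigma$ \emph{$(H,\kappa)$-admissible} if
\begin{equation}\label{eq:adm}
\hard(\Lambda_\ell)\le H\ \text{ for all }\ell,\qquad \|\Sigma\|\le\kappa/d,\qquad
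\|R_{\pi^0}\|\le\tfrac12\ \text{ for some mixture }\pi^0 .
\end{equation}
The last condition says that the pool is adequate for the target, and it gives $\err_k(\pi^0)\le d\,4^{-k}$. The choice $\kappa=d$ places no restriction on $\Sigma$. Recall $\Psi$ from \eqref{eq:Psi}.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C_0>0$ such that the following holds whenever $d\ge C_0$, $H\ge C_0d$, $n\ge100d$ and $2\le\kappa\le d$. There is an $(H,\kappa)$-admissible pool of $T\ge c\Psi$ tasks, with a target of hardness at most $4d/3$, such that every mixture $\pi$ using at most $T/6$ tasks has $\rho(R_\pi)\ge3$. In particular,
\[
\err_k(\pi)\ge 9^k\qquad\text{for all }k\ge1 .
\]
\end{theorem}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, for all $d,n,\kappa\ge1$ and $H\ge d$, every $(H,\kappa)$-admissible pool has a mixture $\pi$ using at most $C\Psi$ tasks with
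\[
\err_k(\pi)\le5\sqrt{dH}\,(3/4)^{2k}\qquad\text{for all }k\ge1 .
\]
\end{theorem}

\begin{corollary}\label{cor:tight}
Let $N^*$ be the least integer such that every $(H,\kappa)$-admissible pool has a mixture of at most $N^*$ tasks with $\err_k\to0$. In the parameter range of Theorem~\ref{thm:lower}, and up to absolute constants,
\[
N^*\asymp\min\{d^2,\ (dH)^{2/3},\ H\sqrt\kappa\}.
\]
\end{corollary}

\begin{remark}{\bf Diversity and hardness.}
For well-conditioned targets ($\kappa=2$), we get $N^*\asymp\min\{H,d^2\}$. The hardness measure of \citet{jmm} thus has a second meaning, as the worst-case number of tasks one must train on. For unrestricted targets, $N^*\asymp\min\{(dH)^{2/3},d^2\}$. This is of order $d^{4/3}$ already at $H=C_0d$, where all tasks and the target of Theorem~\ref{thm:lower} are within a constant factor of the minimum hardness. Once $H\ge d^2$, the bound $d^2+1$ of Proposition~\ref{pro:base} has the right order, even if we only ask to avoid divergence.
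\end{remark}

Combining Theorem~\ref{thm:lower} with Proposition~\ref{pro:base}$(b)$ answers question $(ii)$.

\begin{corollary}\label{cor:coverage}
In the instance of Theorem~\ref{thm:lower}, let $\eps\in(0,1)$ and suppose that $\Psi\ge C_1d/\eps^2$ for a large absolute constant $C_1$. Then some mixture $\pi$ satisfies \eqref{eq:cover}, and yet $\err_k(\pi)\ge9^k$ while $\err_k(\pi^0)\le d\,4^{-k}$.
\end{corollary}

\begin{remark}{\bf Finite test prompts.}
For a fixed pool the matrices $P_\pi$ form a compact set, and the spectral radius is uniformly continuous on bounded sets. Hence, in the instance of Theorem~\ref{thm:lower}, the following holds with probability tending to one as $m\to\infty$. We have $\|I-P_{\pi^0}\hat\Sigma\|\le3/4$, and $\rho(I-P_\pi\hat\Sigma)\ge2$ simultaneously for all mixtures of at most $T/6$ tasks.
\end{remark}

\subsection{Where the exponents come from}
This subsection is an informal guide to the proofs, for unrestricted targets.

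\medskip\noindent{\bf Hardness amplifies imbalance.} Suppose two groups of tasks have variance about $\tau$ on two nearly parallel subspaces. Hardness $H$ allows the angle between the subspaces to be as small as $(H\tau)^{-1/2}$. Training assigns a step size to each subspace. If the two differ, $P_\pi$ has an entry of the order of their difference divided by the angle. For a suitable target, the CoT then converges only if the second moments of the two groups agree to relative accuracy $(H\tau)^{-1/2}$.

\medskip\noindent{\bf Balance needs many combinations of skills.} Take $r$ strong skills of variance about $1/r$ and order $d$ weak skills of variance about $1/d$. Each task correlates one strong skill with one weak skill. The correlations cancel when all pairs are present, and dropping most pairs leaves a relative cross term of order at least $r^{-1/2}$. The tolerance for this term is the geometric mean of the two accuracies, namely $(rd/H^2)^{1/4}$. So a constant fraction of the pairs is needed as long as $r\lesssim(H^2/d)^{1/3}$, and there are then $rd\asymp(dH)^{2/3}$ pairs.

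\medskip\noindent{\bf The upper bound has the same trade-off.} We preserve the $r$ most sensitive directions exactly, at a cost of $O(dr)$ tasks. We sparsify the remaining ones in a norm adapted to the CoT, at a cost of $O(H\sqrt{d/r})$ tasks. The two costs balance at the same value of $r$.

\subsection{Redrawing the task for each example}\label{sec:redraw}
Let $Q_\pi=\sum_\ell\pi_\ell\Lambda_\ell^2$. For tasks of unit trace, the preconditioner displayed in \citet[Theorem 4.1]{jmm} is $\Gamma_\pi^{-1}$, where
\begin{equation}\label{eq:Gamma}
\Gamma_\pi=\tfrac{n-1}{n}A_\pi+\tfrac1nI+\tfrac2nQ_\pi A_\pi^{-1}.
\end{equation}
By Carath\'eodory's theorem, $d(d+1)+1$ tasks always reproduce $(A_\pi,Q_\pi)$, and hence $\Gamma_\pi$. If hardness is unrestricted, this quadratic order is again necessary.

\begin{propo}\label{pro:redraw}
Let $d\ge1000$ and $n\ge100d$. There are a pool of $\Omega(d^2)$ tasks and a target $\Sigma$ such that $\|I-\Gamma_{\pi^0}^{-1}\Sigma\|\le1/2$ for some mixture $\pi^0$, while $\rho(I-\Gamma_\pi^{-1}\Sigma)\ge3$ for every mixture $\pi$ that omits even one task.
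\end{propo}

\section{Conclusion}
In the LSA model of test-time scaling, the worst-case number of training tasks needed to avoid overthinking has order $\min\{d^2,(dH)^{2/3},H\sqrt\kappa\}$, in the parameter range of Theorem~\ref{thm:lower}. Covering all skills is not enough. The pools that attain the bound require a constant fraction of the \emph{combinations} of skills to appear in training. The result has several limitations. It is a worst-case statement, and a typical pool may need far fewer tasks. The constants in the lower bound are very large and we have not optimized them. The analysis concerns one linear layer, noiseless labels, the population loss and long test prompts, and we report no experiments. For the variant \eqref{eq:Gamma} we determine the order only when hardness is unrestricted.

\appendix
\section{Proofs of Theorems and Technical Lemmas}\label{app}

\subsection{A sparsification lemma}
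\begin{lemma}\label{lem:sparse}
Let $M_1,\dots,M_T$ be positive semidefinite, and write $M(y)=\sum_\ell y_\ell M_\ell$. Let $\pi\in\R^T_{\ge0}$ satisfy $M(\pi)\ne0$, $\|M(\pi)\|\le\alpha$ and $\tr M(\pi)\le\beta$. Fix $L$ linear functionals on $\R^T$ and $0<\eps\le\alpha$. Then there is $y\in\R^T_{\ge0}$ that agrees with $\pi$ on all $L$ functionals, satisfies $\|M(y)-M(\pi)\|\le\eps$, and has at most
\[
N_0:=\max\{6(L+3),\ 10^6\alpha\beta/\eps^2\}
\]
nonzero entries.
\end{lemma}

\begin{proof}
Add $y\mapsto\tr M(y)$ to the functionals. We start from $y=\pi$ and shrink the support repeatedly, preserving all $L+1$ of them.

\medskip\noindent\emph{One round.} Suppose that $y$ has $N>N_0$ nonzero entries and that $\|M(y)\|\le2\alpha$. For $\ell$ in the support let $J_\ell=y_\ell(M_\ell\oplus-M_\ell)$, so that $|J_\ell|=y_\ell(M_\ell\oplus M_\ell)$. Put $K=\sum_\ell|J_\ell|$ and $S(x)=\sum_\ell x_\ell J_\ell$. Then $\|K\|\le2\alpha$ and $\tr K\le2\beta$. Restricting to the range of $K$, we may assume $K\succ0$. Let $\mathcal V$ be the space of $x\in\R^N$ such that the functionals vanish on $(x_\ell y_\ell)_\ell$. Define
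\[
\Phi(u,x)=\tr\big(K(uI-S(x))^{-1}\big),\qquad \Phi_0=\frac1{32}\sqrt{\frac{\beta N}{\alpha}},\qquad \eta=\frac{2048\,\alpha\Phi_0}{N^2}.
\]
Minimize $u-\eta\|x\|^2$ over the pairs $(u,x)$ with $x\in[-1,1]^N\cap\mathcal V$, $uI\succ S(x)$ and $\Phi(u,x)\le\Phi_0$. This set is closed because $K\succ0$, and it contains $(2\beta/\Phi_0,0)$. On it $u>\|S(x)\|$, because the spectrum of $S(x)$ is symmetric. So a minimizer $(u,x)$ exists, and
\begin{equation}\label{eq:round}
\|S(x)\|\le u\le 2\beta/\Phi_0+\eta N=128\sqrt{\alpha\beta/N}.
\end{equation}

We claim that at least $N/2$ entries of $x$ are $\pm1$. Suppose not. Let $G=(uI-S(x))^{-1}$ and $\psi=\tr(GKG)>0$. The nonnegative numbers $a_\ell=\tr(G|J_\ell|)$ and $a'_\ell=\tr(GKG|J_\ell|)$ have sums at most $\Phi_0$ and $2\alpha\psi$. By Markov's inequality, there is a set $\mathcal I$ of at least $3N/8$ indices with
\[
|x_\ell|<1,\qquad a_\ell\le16\Phi_0/N,\qquad a'_\ell\le32\alpha\psi/N .
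\]
Consider the positive semidefinite quadratic form $q(\xi)=\tr\big(GKG\,S(\xi)\,G\,S(\xi)\big)$ on $\R^{\mathcal I}$. For $X,Y\succeq0$ and symmetric $J$ we have $\tr(XJYJ)\le\tr(X|J|)\tr(Y|J|)$, as one sees by writing $J=|J|^{1/2}O|J|^{1/2}$ with $O$ symmetric and orthogonal \citep[see][]{rr}. So the diagonal entries of $q$ are at most $a_\ell a'_\ell\le\eta\psi/4$. Hence $q(\xi)\le\frac12\eta\psi\|\xi\|^2$ on a subspace of dimension at least $3N/16>L+3$. That subspace contains a unit vector $\xi\in\mathcal V$ with $\langle\xi,x\rangle=0$ and $\tr(GKG\,S(\xi))=0$. Expanding the inverse gives
\[
\Phi\big(u+\tfrac34\eta t^2,\ x+t\xi\big)=\Phi(u,x)+t^2\big(q(\xi)-\tfrac34\eta\psi\big)+O(t^3).
\]
For small $t\neq0$ this point is feasible, and its objective is smaller by $\eta t^2/4$. This contradiction proves the claim.

Replacing $x$ by $-x$ if necessary, at least $N/4$ entries equal $-1$. Replace $y_\ell$ by $y_\ell(1+x_\ell)$. The functionals are preserved, at most $3N/4$ entries remain, and $M(y)$ moves by at most the bound in \eqref{eq:round}.

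\medskip\noindent\emph{Iteration.} Repeat while $N>N_0$. At every stage, the total movement so far is at most
\[
128\sqrt{\alpha\beta/N_0}\,\sum_{j\ge0}(3/4)^{j/2}\le1000\sqrt{\alpha\beta/N_0}\le\eps .
\]
Since $\eps\le\alpha$, this also maintains the hypothesis $\|M(y)\|\le2\alpha$.
\end{proof}

\subsection{Proof of Proposition~\ref{pro:base}}
Write $A,B,P$ for the matrices of $\pi^0$.

$(a)$ We have $P_\pi=P$ if and only if $\sum_\ell\pi_\ell(\Lambda_\ell-PB_\ell)=0$. The matrices $\Lambda_\ell-PB_\ell$ lie in a space of dimension $d^2$. If the tasks commute, these matrices are diagonal in a common basis and lie in a space of dimension $d$. Both claims follow from Carath\'eodory's theorem.

$(b)$ Apply Lemma~\ref{lem:sparse} to $M_\ell=A^{-1/2}\Lambda_\ell A^{-1/2}\oplus B^{-1/2}B_\ell B^{-1/2}$, with $\alpha=1$, $\beta=2d$ and the functional $\sum_\ell y_\ell$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
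If $\Psi=d^2$, use Proposition~\ref{pro:base}$(a)$, which gives $\err_k\le d\,4^{-k}$. It remains to reach $O(H\sqrt\kappa)$ tasks in general, and $O((dH)^{2/3})$ tasks when $H\le d^2$. Write $A,B,P,R$ for the matrices of $\pi^0$.

\medskip\noindent{\bf Step 1: sensitive directions.} Let $U=B^{-1/2}\Sigma$. Then $U^\top U=\Sigma B^{-1}\Sigma=\Sigma A^{-1}(P\Sigma)$. Since $\|A^{-1}\|\le H$, $\|P\Sigma\|\le3/2$ and $\tr\Sigma=1$, we get
\[
\|U\|_F^2\le\tfrac32H,\qquad \|U\|^2\le\tfrac32H\kappa/d .
\]
Fix an integer $0\le r<d$. Let $\Pi$ be the orthogonal projection onto the top $r$ left singular vectors of $U$, and put $U_r=(I-\Pi)U$. Then
\begin{equation}\label{eq:Ur}
\|U_r\|^2\le\tfrac32H\min\Big\{\frac\kappa d,\ \frac1{r+1}\Big\},\qquad \|U_r\|_*\le\sqrt{\tfrac32dH}.
\end{equation}

\noindent{\bf Step 2: two weighted norms.} Define
\[
D_1=I+(U_rU_r^\top)^{1/2},\qquad D_2=\sum_{j\ge0}2^j(R^\top)^j\big(I+(U_r^\top U_r)^{1/2}\big)R^j .
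\]
Both matrices are $\succeq I$. Since $\|R\|\le1/2$, both have norm at most $2(1+\|U_r\|)$ and trace at most $2(d+\|U_r\|_*)\le5\sqrt{dH}$. Moreover $R^\top D_2R\preceq\frac12D_2$, and the singular value decomposition gives $U_r^\top D_1^{-1}U_r\preceq(U_r^\top U_r)^{1/2}\preceq D_2$. Equivalently,
\begin{equation}\label{eq:lyap}
\|D_2^{1/2}RD_2^{-1/2}\|\le1/\sqrt2,\qquad \|D_1^{-1/2}U_rD_2^{-1/2}\|\le1 .
\end{equation}

\noindent{\bf Step 3: sparsification.} With $\hat\Lambda$ drawn from task $\ell$, let
\[
Z_\ell=\E\left[\begin{pmatrix}I-P\hat\Lambda\\ B^{-1/2}\hat\Lambda\end{pmatrix}\begin{pmatrix}I-P\hat\Lambda\\ B^{-1/2}\hat\Lambda\end{pmatrix}^{\!\top}\right]\succeq0 .
\]
Since $PB=A$, we have $\sum_\ell\pi^0_\ell Z_\ell=(I-AB^{-1}A)\oplus I\preceq I$. For any weights $\pi$,
\[
\sum_\ell(\pi_\ell-\pi^0_\ell)Z_\ell=\begin{pmatrix}*&E\\E^\top&F\end{pmatrix},\qquad
E=(A_\pi-PB_\pi)B^{-1/2},\quad F=B^{-1/2}B_\pi B^{-1/2}-I .
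\]
Let $D=D_2\oplus D_1$. Apply Lemma~\ref{lem:sparse} to $M_\ell=D^{1/2}Z_\ell D^{1/2}$ and $\pi^0$, with $\alpha=2(1+\|U_r\|)$, $\beta=10\sqrt{dH}$ and $\eps=1/25$. Use $2dr+1$ functionals to impose $\sum_\ell\pi_\ell=1$, $E\Pi=0$ and $F\Pi=0$, all of which hold at $\pi^0$. We obtain a mixture $\pi$ of
\begin{equation}\label{eq:count}
O\big(dr+(1+\|U_r\|)\sqrt{dH}\big)
\end{equation}
tasks with $\|D_2^{1/2}ED_1^{1/2}\|\le\eps$ and $\|D_1^{1/2}FD_1^{1/2}\|\le\eps$. As $D_1\succeq I$, the second bound gives $\|D_1^{-1/2}FD_1^{1/2}\|\le\eps$.

\medskip\noindent{\bf Step 4: contraction.} We have $P_\pi-P=(A_\pi-PB_\pi)B_\pi^{-1}=E(I+F)^{-1}B^{-1/2}$. The constraints give $E(I+F)^{-1}\Pi=E\Pi=0$. Therefore $R_\pi=R-E(I+F)^{-1}U_r$. Conjugating the last term gives
\[
D_2^{1/2}E(I+F)^{-1}U_rD_2^{-1/2}
=\big(D_2^{1/2}ED_1^{1/2}\big)\big(I+D_1^{-1/2}FD_1^{1/2}\big)^{-1}\big(D_1^{-1/2}U_rD_2^{-1/2}\big),
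\]
which has norm at most $\eps/(1-\eps)=1/24$. By \eqref{eq:lyap}, $\|D_2^{1/2}R_\pi D_2^{-1/2}\|\le1/\sqrt2+1/24<3/4$. Hence
\[
\err_k(\pi)\le\|D_2^{-1}\|\,(3/4)^{2k}\tr D_2\le5\sqrt{dH}\,(3/4)^{2k}.
\]
For $r=0$, the bound \eqref{eq:Ur} makes \eqref{eq:count} $O(H\sqrt\kappa)$. For $H\le d^2$, take $r+1=\lceil H^{2/3}d^{-1/3}\rceil\le d$. Then $dr\le(dH)^{2/3}$ and $\|U_r\|=O((dH)^{1/6})$, so \eqref{eq:count} is $O((dH)^{2/3})$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\subsubsection{The pool and the target}
Set $c_2=(28800\cdot360)^{-2}$, $c_1=c_2/40$ and $C_0=4/c_1$. Define
\[
h=\frac1H,\quad g=400h,\quad p_1=r=\Big\lfloor\frac{c_1\Psi}{d}\Big\rfloor,\quad p_2=\Big\lfloor\frac d{100}\Big\rfloor,\quad
\tau_1=\min\Big\{\frac{\kappa}{4d},\frac1{200r}\Big\},\quad\tau_2=\frac1{2d}.
\]
The hypotheses give $C_0\le\Psi/d\le d$ and $h/\tau_2\le2/C_0$. Consequently, for $a=1,2$,
\begin{equation}\label{eq:par}
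4\le p_1\le p_2,\qquad \tau_1\ge\tau_2\ge g,\qquad p_a\tau_a\le\tfrac1{200},\qquad 360\sqrt{h/\tau_a}\le10^{-4}.
\end{equation}

Let $\mathcal X=\R^{p_1}\oplus\R^{p_2}$, and call its two summands \emph{sectors}. We split $\R^d$ into a \emph{core} $\mathcal X\oplus\mathcal X$, two \emph{guard} coordinates, and $d'\ge0.9d$ \emph{filler} coordinates. All matrices below are block diagonal for this splitting.

We write $\tau$ for the diagonal matrix $\tau_1I\oplus\tau_2I$ on $\mathcal X$, and we treat functions of $\tau$ in the same way. Such \emph{sector scalars} commute with one another. On the core they act on both copies of $\mathcal X$. Put
\[
\sigma=h+2\tau,\qquad \gamma=\tfrac1n+b(\sigma+h),\qquad h'=b\sigma h/\gamma .
\]
Since $1/n\le\tau_2/50$, we have $2\tau_a\le\gamma_a\le3\tau_a$ and $0<h'_a<h$.

Let $u_0,\dots,u_r\in\R^{r}$ be the unit vertices of a regular simplex. Thus $\langle u_i,u_{i'}\rangle=-1/r$ for $i\ne i'$, $\sum_iu_i=0$, and the average of $u_iu_i^\top$ is $I/r$. Let $e_1,\dots,e_{p_2}$ be the standard basis of $\R^{p_2}$. Define
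\[
\omega=(p_1\tau_1^2+p_2\tau_2^2)^{1/2},\qquad \omega_a=p_a\tau_a^2/\omega,\qquad
v_{ij}=(\sqrt{\omega_1}\,u_i,\ \sqrt{\omega_2}\,e_j)\in\mathcal X .
\]
Then $\|v_{ij}\|^2=\omega$, $2\tau_1\le\omega\le0.01$ and $\omega_a\le p_a\tau_a$.

The pool consists of an \emph{anchor} $\Lambda_0$ and a \emph{pair task} $\Lambda_{ij}$ for each $0\le i\le r$ and $1\le j\le p_2$. On the core,
\begin{gather}
\Lambda_0=hI+\begin{pmatrix}2\tau-g&\sqrt{g(2\tau-g)}\\ \sqrt{g(2\tau-g)}&g\end{pmatrix},\qquad
\Lambda_{ij}=hI+\begin{pmatrix}\tau+v_{ij}v_{ij}^\top&0\\0&0\end{pmatrix},\label{eq:tasks}\\
\Sigma=\gamma\begin{pmatrix}I&-I/4\\-I/4&I\end{pmatrix}.\nonumber
\end{gather}
On the guards, the anchor is $\diag(1,\frac1{20})/d$, every pair task is $\diag(\frac1{20},1)/d$, and $\Sigma=I/d$. By \eqref{eq:par}, each matrix defined so far has trace at most $0.1$. On the filler, each is the multiple of the identity that brings its trace to one. This multiple lies in $[0.9/d',1/d']$.

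In sector $a$, the anchor has eigenvalues $h$ and $\sigma_a$. So every task has hardness $H$. The eigenvalues of $\Sigma$ on the core are $\frac34\gamma_a$ and $\frac54\gamma_a$, and all its eigenvalues lie in $[\frac3{4d},\frac\kappa d]$. The size of the pool is $T=(r+1)p_2+1$, which satisfies $c_1\Psi/400\le T\le\frac32rp_2$.

\subsubsection{The moments of a mixture}
Let $\pi$ give weight $\pi_0$ to the anchor and $\pi_{ij}$ to the pair tasks. Write
\[
\bar\pi=1-\pi_0,\qquad \pi_{\cdot j}=\sum_i\pi_{ij},\qquad W=\sum_{i,j}\pi_{ij}u_ie_j^\top .
\]
On a guard or filler coordinate where task $\ell$ has variance $\lambda_\ell$,
\begin{equation}\label{eq:scalar}
P_\pi^{-1}=\frac1n+b\,\frac{\sum_\ell\pi_\ell\lambda_\ell^2}{\sum_\ell\pi_\ell\lambda_\ell}.
\end{equation}
On the core,
\begin{equation}\label{eq:A}
A_\pi=\begin{pmatrix}A_v&\theta\\\theta&\delta\end{pmatrix},\qquad
\begin{aligned}
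A_v&=h+\pi_0(2\tau-g)+\bar\pi\tau+\textstyle\sum_{i,j}\pi_{ij}v_{ij}v_{ij}^\top,\\
\theta&=\pi_0\sqrt{g(2\tau-g)},\qquad \delta=h+\pi_0g .
\end{aligned}
\end{equation}
To compute $B_\pi$ on the core, use $b\Lambda^2+\frac1n\Lambda=\gamma(\Lambda-h')+b(\Lambda-\sigma)(\Lambda-h)$. The last product vanishes for the anchor. For a pair task with $v=v_{ij}$, it vanishes outside the first copy of $\mathcal X$, and on that copy it equals
\[
(vv^\top-\tau)(vv^\top+\tau)=\omega vv^\top+vv^\top\tau-\tau vv^\top-\tau^2 .
\]
Hence
\begin{equation}\label{eq:B}
B_\pi=\gamma(A_\pi-h')+\begin{pmatrix}\Xi&0\\0&0\end{pmatrix},
\end{equation}
where, in blocks indexed by the two sectors,
\begin{equation}\label{eq:Xi}
\Xi=b\begin{pmatrix}
\tau_1^2\big(p_1\sum_{i,j}\pi_{ij}u_iu_i^\top-\bar\pi I\big)&\sqrt{\omega_1\omega_2}\,(\omega+\tau_2-\tau_1)\,W\\[3pt]
\sqrt{\omega_1\omega_2}\,(\omega+\tau_1-\tau_2)\,W^\top&\tau_2^2\diag\big(p_2\pi_{\cdot j}-\bar\pi\big)_j
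\end{pmatrix}.
\end{equation}
Both diagonal blocks of $\Xi$ have trace zero.

\subsubsection{The pool is admissible}
Let $\pi^0$ give weight $1/2$ to the anchor and equal weights to the pair tasks. By \eqref{eq:scalar}, $P_{\pi^0}^{-1}$ lies in $[0.95/d,\,0.98/d]$ on the guards and in $[0.9/d',\,1.02/d']$ on the filler. So $|1-P_{\pi^0}\Sigma|\le1/2$ on these coordinates.

On the core, $W=0$ and $\Xi=0$. In sector $a$, the matrix $A_{\pi^0}-hI$ is a direct sum of copies of one $2\times2$ matrix. That matrix has determinant $\frac14g(\tau_a+\omega_a/p_a)\ge g\tau_a/4$ and trace $\frac12(3\tau_a+\omega_a/p_a)\le2\tau_a$. Its least eigenvalue is therefore at least $g/8=50h$. By \eqref{eq:B},
\[
P_{\pi^0}\gamma=I+h'(A_{\pi^0}-h')^{-1},\qquad\text{so}\qquad \|P_{\pi^0}\gamma-I\|\le\tfrac1{50}.
\]
It follows that $\|I-P_{\pi^0}\Sigma\|\le\frac14+\frac1{50}\cdot\frac54<\frac12$ on the core. This proves \eqref{eq:adm}.

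\subsubsection{Sparse mixtures diverge}
Let $\pi$ be any mixture with $\rho(R_\pi)<3$. Then $P_\pi\Sigma$ has no real eigenvalue in $[4,\infty)$. We show that $\pi$ uses more than $rp_2/4\ge T/6$ tasks, which completes the proof.

\medskip\noindent{\bf Step 1: both kinds of task have constant weight.} Suppose $\pi_0\le1/400$. On the first guard coordinate, the ratio in \eqref{eq:scalar} is
\[
\frac1d\cdot\frac{\pi_0+\bar\pi/400}{\pi_0+\bar\pi/20}\le\frac1{10d}.
\]
Then $P_\pi\Sigma>4$ on that coordinate, a contradiction. The second guard treats $\bar\pi$ in the same way. So $\pi_0,\bar\pi\ge1/400$, and \eqref{eq:A} gives
\begin{equation}\label{eq:td}
2h\le\delta\le2\pi_0g,\qquad \theta_a\ge\pi_0\sqrt{g\tau_a}.
\end{equation}

\noindent{\bf Step 2: a Schur complement.} From now on we work on the core. The matrix $B_\pi-\mu\Sigma A_\pi$ is nonsingular for all $\mu\in[0,1/4]$. Indeed, $B_\pi\succ0$, and if $B_\pi x=\mu\Sigma A_\pi x$ with $\mu>0$ and $x\ne0$, then $A_\pi x$ is an eigenvector of $P_\pi\Sigma$ with eigenvalue $1/\mu\ge4$.

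Put $s=1-\mu\ge3/4$ and $t=\mu/4\le1/16$. By \eqref{eq:A} and \eqref{eq:B},
\[
B_\pi-\mu\Sigma A_\pi=\gamma\begin{pmatrix}\gamma^{-1}\Xi+sA_v+t\theta-h'&\ s\theta+t\delta\\ s\theta+tA_v&\ \chi\end{pmatrix},\qquad \chi:=s\delta+t\theta-h' .
\]
By \eqref{eq:td}, the sector scalar $\chi$ exceeds $t\theta\ge0$. Let $\zeta=(s\theta+t\delta)/\chi$. The Schur complement of the lower right block is
\begin{equation}\label{eq:S}
\mathcal S(\mu)=\Xi+\gamma(\alpha A_v+\beta),\qquad
\alpha=s-t\zeta=\frac{(s^2-t^2)\delta-sh'}{\chi},\qquad \beta=(t-s\zeta)\theta-h' .
\end{equation}
It is nonsingular for all $\mu\in[0,1/4]$. Throughout this interval $\alpha\ge0$, because $\delta\ge2h$ and $2(s^2-t^2)\ge s$. At $\mu=1/4$, \eqref{eq:td} and \eqref{eq:par} give
\begin{equation}\label{eq:alpha}
\alpha_a\le\frac{s^2\delta}{t\theta_a}=\frac{9\delta}{\theta_a}\le360\sqrt{h/\tau_a}\le10^{-4},\qquad \beta_a<0 .
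\end{equation}
For the last inequality, note that $t\zeta=s-\alpha\ge1/2$, so $\zeta\ge8$ and $t-s\zeta<0$.

\medskip\noindent{\bf Step 3: stability forces positive definiteness.} By \eqref{eq:A} and \eqref{eq:Xi}, in blocks indexed by the sectors,
\[
\mathcal S(\mu)=\begin{pmatrix}S_1&f_1W\\f_2W^\top&S_2\end{pmatrix},\qquad
\begin{aligned}
f_1&=\sqrt{\omega_1\omega_2}\,\big(b(\omega+\tau_2-\tau_1)+\gamma_1\alpha_1\big),\\
f_2&=\sqrt{\omega_1\omega_2}\,\big(b(\omega+\tau_1-\tau_2)+\gamma_2\alpha_2\big).
\end{aligned}
\]
Here $S_1$ is symmetric and $S_2$ is diagonal. Since $\alpha\ge0$ and $\omega\ge2\tau_1\ge2\tau_2$,
\begin{equation}\label{eq:f}
f_1,f_2\ \ge\ \tfrac12\omega\sqrt{\omega_1\omega_2}=\tfrac12\sqrt{p_1p_2}\,\tau_1\tau_2 .
\end{equation}
Conjugating by $\sqrt{f_2}\,I\oplus\sqrt{f_1}\,I$ shows that $\mathcal S(\mu)$ is similar to the symmetric matrix
\[
\bar{\mathcal S}(\mu)=\begin{pmatrix}S_1&fW\\fW^\top&S_2\end{pmatrix},\qquad f=\sqrt{f_1f_2}.
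\]
This matrix is continuous in $\mu$ and nonsingular on $[0,1/4]$. At $\mu=0$ its eigenvalues are positive, since $\mathcal S(0)$ is a Schur complement of $B_\pi\succ0$. Therefore $\bar{\mathcal S}(1/4)\succ0$. We fix $\mu=1/4$ from here on.

\medskip\noindent{\bf Step 4: two consequences.} First,
\begin{equation}\label{eq:mass}
\pi_{\cdot j}\ge\frac{1}{800p_2}\qquad\text{for every }j .
\end{equation}
Indeed, suppose $p_2\pi_{\cdot j}\le\bar\pi/2$. Then the $j$th diagonal entry of $A_v$ in sector 2 is at most $3\tau_2$, because $\omega_2\le p_2\tau_2$. By \eqref{eq:Xi}, \eqref{eq:S} and \eqref{eq:alpha}, we get $(S_2)_{jj}\le\tau_2^2(9\alpha_2-\bar\pi/2)<0$, contradicting Step 3. Now \eqref{eq:mass} follows from $\bar\pi\ge1/400$.

Second, the block of $A_v$ in sector $a$ has trace at most $3p_a\tau_a$. The diagonal blocks of $\Xi$ are traceless and $\beta<0$, so $\tr S_a\le9\alpha_ap_a\tau_a^2$. Positive definiteness gives $f^2WS_2^{-1}W^\top\preceq S_1$. Taking traces and applying the Cauchy--Schwarz inequality,
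\[
f^2\Big(\sum_j\|We_j\|\Big)^2\le f^2\sum_j\frac{\|We_j\|^2}{(S_2)_{jj}}\cdot\tr S_2\le\tr S_1\,\tr S_2 .
\]
Together with \eqref{eq:f}, this yields
\begin{equation}\label{eq:small}
\sum_j\|We_j\|\le18\sqrt{\alpha_1\alpha_2}.
\end{equation}

\noindent{\bf Step 5: counting.} Suppose that $\pi$ uses at most $rp_2/4$ tasks. Then for at least $p_2/2$ indices $j$, at most $r/2$ of the weights $\pi_{0j},\dots,\pi_{rj}$ are nonzero. For each such $j$, the Cauchy--Schwarz inequality gives
\[
\|We_j\|^2=\Big(1+\frac1r\Big)\sum_i\pi_{ij}^2-\frac{\pi_{\cdot j}^2}{r}\ \ge\ \frac{\pi_{\cdot j}^2}{r}.
\]
By \eqref{eq:mass}, $\sum_j\|We_j\|\ge1/(1600\sqrt r)$. Comparing with \eqref{eq:small} and using \eqref{eq:alpha},
\[
r\ \ge\ \frac{1}{28800^2\,\alpha_1\alpha_2}\ \ge\ c_2H\sqrt{\tau_1\tau_2}
=c_2\min\Big\{\frac{H\sqrt\kappa}{\sqrt8\,d},\ \frac{H}{20\sqrt{dr}}\Big\}.
\]
On the other hand, $r\le c_1\Psi/d$ gives $H\sqrt\kappa/d\ge r/c_1$ and $H/\sqrt{dr}\ge r/c_1^{3/2}\ge r/c_1$. The right side is thus at least $c_2r/(20c_1)=2r$, a contradiction. \qed

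\subsection{Proof of Proposition~\ref{pro:redraw}}
We use one sector, with $p=\lfloor d/100\rfloor$, $\tau=1/d$, $g=h$ and $\sigma=h+2\tau$. The number $h>0$ will be taken small. Constants in $O(\cdot)$ depend only on $d$ and $n$.

\medskip\noindent{\bf The pool.} Identify $\R^p$ with the vectors in $\R^{p+1}$ whose entries sum to zero, and let $z_{ij}=(e_i-e_j)/\sqrt2$ for $i<j$. On the core $\R^p\oplus\R^p$, define the anchor and $\binom{p+1}2$ pair tasks by \eqref{eq:tasks}, with $v_{ij}v_{ij}^\top=\sqrt p\,\tau z_{ij}z_{ij}^\top$. On the two guards, the anchor is $\diag(1/d,h)$ and the pair tasks are $\diag(h,1/d)$. The $d'$ filler coordinates bring each trace to one, as before.

Since $Q_\pi\preceq A_\pi$, the symmetric matrix $A_\pi^{-1/2}\Gamma_\pi A_\pi^{1/2}$ satisfies
\begin{equation}\label{eq:Gb}
\tfrac{n-1}nA_\pi+\tfrac1nI\ \preceq\ A_\pi^{-1/2}\Gamma_\pi A_\pi^{1/2}\ \preceq\ A_\pi+\tfrac3nI\ \preceq\ 2I .
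\end{equation}
For $\bar\pi>0$, put $X=(p/\bar\pi)\sum_{i<j}\pi_{ij}z_{ij}z_{ij}^\top$. Equal weights give $X=I$. If some $\pi_{ij}=0$, then $\|X-I\|\ge1/(p+1)$. Indeed, as matrices on $\R^{p+1}$, the $(i,j)$ entry of $X$ is then zero, while that of the projection onto $\R^p$ is $-1/(p+1)$.

Diagonalizing $X$ splits the core into $2\times2$ blocks, one for each eigenvalue $x\in[0,p]$. In such a block, the computation leading to \eqref{eq:B} gives
\[
A_\pi=\begin{pmatrix}a&\theta\\\theta&\delta\end{pmatrix},\qquad
Q_\pi=(\sigma+h)A_\pi-\sigma hI+\begin{pmatrix}\xi&0\\0&0\end{pmatrix},\qquad \xi=\bar\pi\tau^2(x-1),
\]
with $\tau\le a\le1$, $\delta\le2h$ and $\pi_0\sqrt{h\tau}\le\theta\le\sqrt{2h\tau}$. Since $A_\pi\succeq hI$, we also have $h\tau\le\det A_\pi\le2h$. Substituting in \eqref{eq:Gamma}, every entry of the block of $\Gamma_\pi$ is $O(1)$ except possibly
\begin{equation}\label{eq:G12}
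(\Gamma_\pi)_{12}=-\frac{2\xi\theta}{n\det A_\pi}+O(\sqrt h).
\end{equation}

\noindent{\bf The target.} Let $\pi^0$ give weight $1/2$ to the anchor and equal weights to the other tasks. Then $\xi=0$, and all the core blocks of $\Gamma_{\pi^0}$ equal one symmetric matrix $\Gamma^0\succeq I/n$, with off-diagonal entry $O(\sqrt h)$. Define $\Sigma$ on the core by the blocks
\[
\Gamma^0+\frac1{4n}\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\]
Set $\Sigma=I/(2d)$ on the guards, and use the filler to bring its trace to one. By \eqref{eq:Gb}, for small $h$, the tasks and $\Sigma$ have trace at most $0.1$ outside the filler. On the core, $\|I-\Gamma_{\pi^0}^{-1}\Sigma\|\le1/4$. Again by \eqref{eq:Gb}, $\Gamma_{\pi^0}$ lies in $[0.49/d,\,0.54/d]$ on the guards and in $[0.89/d',\,1.03/d']$ on the filler. So $\|I-\Gamma_{\pi^0}^{-1}\Sigma\|\le1/2$.

\medskip\noindent{\bf Every task is needed.} Suppose $\rho(I-\Gamma_\pi^{-1}\Sigma)<3$, so that all eigenvalues of $\Gamma_\pi^{-1}\Sigma$ have modulus below 4. If $\pi_0\le1/20$ or $\bar\pi\le1/20$, then \eqref{eq:Gb} gives $\Gamma_\pi<1/(8d)$ on one of the guards, which is impossible. Hence $\pi_0,\bar\pi\ge1/20$.

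In each core block, write $\Gamma$ for $\Gamma_\pi$. We have $|\tr(\Gamma^{-1}\Sigma)|\le8$ and $0<\det\Gamma\le4$, and
\[
\det\Gamma\cdot\tr(\Gamma^{-1}\Sigma)=\Gamma_{22}\Sigma_{11}+\Gamma_{11}\Sigma_{22}-(\Gamma_{12}+\Gamma_{21})\Sigma_{12}.
\]
Since $\Sigma_{12}=1/(4n)+O(\sqrt h)$, this forces $\Gamma_{12}=O(1)$. By \eqref{eq:G12}, $\xi=O(\sqrt h)$ in every block, and so $\|X-I\|=O(\sqrt h)$ uniformly in $\pi$. For small enough $h$ this is below $1/(p+1)$. Thus $\pi$ uses all $\binom{p+1}2+1=\Omega(d^2)$ tasks. \qed

\end{document}
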